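# Which Argumentation Semantics Maximize a Preference? Counting, Lotteries, and Directionality

Claude

*Autonomous unpublished manuscript*

## Abstract

Kampik and Nieves derive the reference independence principle from the model of a rational agent who chooses a best set of arguments. We ask which semantics of finite argumentation frameworks actually arise from such an agent. Suppose that a semantics is universally defined, conflict-free and language independent. If it selects the best sets under some preference, then on every framework it accepts *all* conflict-free sets of some size. If the preference is complete and transitive, it depends on size alone as far as the semantics is concerned.

We then let the agent choose lotteries over conflict-free sets, guided by a numerical comparison that depends only on the two sets compared and the attacks between them. This gives a new family of universally defined, weakly reference independent semantics. For a class of comparisons that we call faithful, these semantics are naive-based, retain all stable extensions, coincide with stable semantics in the absence of odd cycles, and return exactly the legal matchings of a marriage market. Credulous acceptance is $\Delta_2^p$-hard for every faithful comparison and $\Delta_2^p$-complete for one of them. Finally, we prove that no semantics in the family, faithful or not, is both naive-based and directional.

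## 1. Introduction

An argumentation semantics selects sets of arguments from a graph of attacks [6]. Kampik and Nieves [16] read this selection as the decision of a *rational man*, who prefers the chosen set to all alternatives. From this reading they obtain *weak reference independence*: new arguments that are never accepted must not eliminate an earlier conclusion. Among the semantics they examine, only naive and CF2 semantics comply.

Compliance does not show that any preference lies behind a semantics. Consider their opening example, in which $a\to b$ is expanded to the cycle $a\to b\to c\to a$. CF2 returns $\{a\}$ before the expansion, and $\{a\}$, $\{b\}$, $\{c\}$ after it. The earlier conclusion survives, as the principle requires. But $\{b\}$ is now a best option in the large menu, although it was not a best option in the small one. No preference behaves in this way.

Let us therefore ask: *which semantics maximize a preference that stays fixed as the framework is expanded?*

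The answer depends on whether the agent may randomize. In the example, let $\{a\}$ beat $\{b\}$, let $\{b\}$ beat $\{c\}$, and let $\{c\}$ beat $\{a\}$, all by the same margin. Every set in the cycle is beaten, but in expectation nothing beats the uniform lottery over the three singletons. The set $\{b\}$ is now one outcome of an optimal lottery that was unavailable before $c$ arrived, and the inconsistency disappears.

This paper makes the following contributions.

1. It shows that without lotteries, a universally defined, conflict-free, language independent semantics that maximizes a preference must accept an entire size class of conflict-free sets on every framework. For complete and transitive preferences, it classifies these semantics (Proposition 2).
2. It introduces *lottery semantics*, whose extensions are unchanged when arguments that belong to no extension are deleted (Proposition 4). For faithful comparisons, it establishes their agreement with stable semantics on frameworks without odd cycles (Proposition 7). For one such comparison, every extension also contains the grounded extension (Proposition 8).
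3. It proves that no lottery semantics is both naive-based and directional. In particular, CF2 is not a lottery semantics (Proposition 9).
4. It shows that faithful comparisons recover the bipartisan set of a tournament and the legal matchings of a marriage market, and it analyzes the complexity of credulous acceptance (Propositions 10 and 11).

Sections 2 and 3 supply the economic and formal background. Section 4 treats choice without lotteries, and Section 5 introduces lottery semantics. Section 6 concerns directionality and Section 7 gives applications. Section 8 discusses related work, and Section 9 concludes.

## 2. Economic Rationality and Lotteries

A best option remains best when other options are removed. This *contraction* property, Sen's condition $\alpha$ [25], holds for maximization of any binary relation. For complete and transitive relations, Arrow's stronger choice axiom holds as well [1].

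Cyclic preferences may have no best option. A classical remedy is to extend a skew-symmetric numerical comparison bilinearly to lotteries [10]. The minimax theorem then provides an unbeaten, or *maximal*, lottery [11]. The options used by maximal lotteries form the *essential set* of Dutta and Laslier [7], which generalizes the *bipartisan set* of a tournament [22]. The essential set is known to be unaffected by deleting options outside it [7].

We take this machinery from choice theory. What is specific to argumentation is that the options are overlapping sets, and that their comparison must be read off the attack relation.

## 3. Theoretical Background

An *argumentation framework* is a pair $AF=(AR,Attacks)$, where $AR$ is finite and $Attacks\subseteq AR\times AR$. We write $a\to b$ for an attack and $a\leftrightarrow b$ for a mutual attack. The restriction of $AF$ to $Y\subseteq AR$ is $AF{\downarrow}_Y$. A framework $AF'$ is a *normal expansion* of $AF$, written $AF\preceq_N AF'$, iff $AF$ is a restriction of $AF'$.

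For $E\subseteq AR$, let $E^+$ be the set of arguments attacked by $E$, and let $E^\oplus=E\cup E^+$. The set $E$ is *conflict-free* iff $E\cap E^+=\emptyset$. We write $cf(AF)$ for the family of conflict-free sets and $\omega(AF)$ for their largest size.

A conflict-free set is *naive* iff it is inclusion-maximal, and *stable* iff $E^\oplus=AR$. A set *defends* an argument iff it attacks all attackers of that argument. The *grounded extension* is the least fixed point of the map sending a set to the arguments it defends [6]. Cycles are directed, and self-attacks count as odd cycles.

A semantics $\sigma$ assigns to each framework a family of subsets of its arguments, called *extensions*.

**Definition 1 (Principles [2, 16]).** A semantics $\sigma$ is:

- *universally defined* iff $\sigma(AF)\neq\emptyset$ for every $AF$;
- *conflict-free*, respectively *naive-based*, iff all its extensions are conflict-free, respectively naive;
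- *language independent* iff isomorphisms of frameworks map extensions to extensions;
- *directional* iff $\sigma(AF{\downarrow}_U)=\{E\cap U:E\in\sigma(AF)\}$ whenever $U$ is *unattacked*, that is, receives no attack from $AR\setminus U$;
- *weakly reference independent* iff, whenever $AF\preceq_N AF'$ and $E\in\sigma(AF)$, some $E'\in\sigma(AF')$ satisfies $E'=E$ or $E'\not\subseteq AR$.

## 4. The Rational Man without Lotteries

Let us begin with a weak requirement, which allows the preference to depend on the whole framework.

**Definition 2 (Rationalizability).** A semantics $\sigma$ is *rationalizable* iff for every $AF$ there is a binary relation $\succeq$ on $cf(AF)$ such that, for every $Y\subseteq AR$,
$$\sigma(AF{\downarrow}_Y)=\{E\in cf(AF{\downarrow}_Y): E\succeq G\text{ for all }G\in cf(AF{\downarrow}_Y)\}.$$
It is *order-rationalizable* iff $\succeq$ can always be chosen complete and transitive. It satisfies *contraction* iff $AF\preceq_N AF'$, $E\in\sigma(AF')$ and $E\subseteq AR$ together imply $E\in\sigma(AF)$.

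Every rationalizable semantics satisfies contraction. To exploit this, we expand a framework until its conflict-free sets can be told apart only by size. We use the following theorem of Hodkinson and Otto [14, Theorem 9]; see also [15, Theorem 1.1].

> Every finite relational structure $\mathfrak A$ is an induced substructure of a finite structure $\mathfrak B$ such that (i) every isomorphism between induced substructures of $\mathfrak A$ extends to an automorphism of $\mathfrak B$, and (ii) every Gaifman clique of $\mathfrak B$ is mapped into $\mathfrak A$ by an automorphism of $\mathfrak B$.

A *Gaifman clique* is a set in which any two distinct elements occur together in a tuple of some relation.

**Proposition 1 (Symmetric Expansions).** *Every $AF$ has a normal expansion $AF^*$ with $\omega(AF^*)=\omega(AF)$ in which any two conflict-free sets of equal size are related by an automorphism.*

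*Proof.*

1. The empty framework is trivial. Otherwise, apply the theorem to $\mathfrak A=(AR,N)$, where $N=(AR\times AR)\setminus Attacks$. Let $AF^*$ have the elements of $\mathfrak B$ as arguments and the complement of its relation as attacks. Then $AF\preceq_N AF^*$, and $AF^*$ has the same automorphisms as $\mathfrak B$.
2. A conflict-free set of $AF^*$ is a Gaifman clique. By (ii), an automorphism maps it to a conflict-free subset of $AR$. Hence $\omega(AF^*)=\omega(AF)$.
3. Every bijection between two conflict-free subsets of $AR$ is an isomorphism of induced substructures, so it extends to an automorphism by (i). Composing with the automorphisms of step 2 gives the claim. ∎

**Proposition 2 (Deterministic Rationality Forces Counting).** *Let $\sigma$ be universally defined, conflict-free and language independent.*

*(a) If $\sigma$ satisfies contraction, then for every $AF$ there is $j\in\{0,\dots,\omega(AF)\}$ such that all conflict-free sets of size $j$ are extensions. If $\sigma$ is also naive-based, then $j=\omega(AF)$.*

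*(b) The semantics $\sigma$ is order-rationalizable iff there is a function $v:\mathbb N\to\mathbb R$ such that, for every $AF$, the extensions are exactly the conflict-free sets $E$ that maximize $v(|E|)$.*

*Proof.*

1. By Proposition 1 and language independence, $\sigma(AF^*)$ consists of all conflict-free sets with size in some nonempty set $J\subseteq\{0,\dots,\omega(AF)\}$. Contraction transfers to $AF$ those that lie in $AR$. For $j<\omega(AF)$, a $j$-element subset of a largest conflict-free set is not naive. This proves (a).

2. In (b), a function $v$ clearly gives a complete and transitive relation. Conversely, let $\sigma$ be order-rationalizable. If $AF\preceq_N AF'$ and some extension of $AF'$ lies in $AR$, transitivity gives
$$\sigma(AF)=\{E\in\sigma(AF'):E\subseteq AR\}.\tag{1}$$
Taking $AF'=AF^*$ shows that $\sigma(AF)$ consists of all conflict-free sets with size in a nonempty set $J(AF)\subseteq\{0,\dots,\omega(AF)\}$.

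3. Let $\omega(AF_1)\le\omega(AF_2)$. Form $AF_3$ from disjoint copies of these frameworks by adding all mutual attacks between the copies. Then $\omega(AF_3)=\omega(AF_2)$. By (1), $J(AF_2)=J(AF_3)$, and $J(AF_1)=J(AF_3)\cap\{0,\dots,\omega(AF_1)\}$ whenever this intersection is nonempty. Thus $J(AF)$ depends only on $k=\omega(AF)$. Calling it $J_k$, we have $J_k=J_{k+1}\setminus\{k+1\}$ unless $J_{k+1}=\{k+1\}$.

4. Put $v(0)=0$. Given $m=\max_{i\le k}v(i)$, let $v(k+1)$ be $m+1$ if $J_{k+1}=\{k+1\}$, be $m-1$ if $k+1\notin J_{k+1}$, and be $m$ otherwise. By induction, $J_k$ is the set of maximizers of $v$ on $\{0,\dots,k\}$. ∎

In words, the difficulty seen in the three-cycle spreads to every framework, including acyclic ones.

**Example 1.** Let an unattacked argument $a$ attack $b_1,\dots,b_n$, with $n\ge1$ and no other attacks. A universally defined, language independent, naive-based semantics with contraction must accept $\{b_1,\dots,b_n\}$. Stable semantics satisfies contraction and avoids this conclusion only because it is not universally defined.

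## 5. The Rational Man with Lotteries

### 5.1 Comparisons and Reference Independence

**Definition 3 (Comparison).** A *comparison* $\varphi$ assigns a real number $\varphi(E,G)$ to any two conflict-free sets of any framework, such that:

- $\varphi(E,G)=-\varphi(G,E)$;
- $\varphi(E,G)$ depends only on the isomorphism type of $(AF{\downarrow}_{E\cup G},E,G)$.

By the second condition, no normal expansion changes a comparison that has already been made.

A *lottery* is a probability distribution on $cf(AF)$. We identify a set with the lottery concentrated on it, and put
$$\varphi(\pi,\pi')=\sum_{E,G}\pi(E)\pi'(G)\varphi(E,G).$$
The agent weakly prefers $\pi$ to $\pi'$ iff $\varphi(\pi,\pi')\ge0$. This preference is complete but need not be transitive.

**Definition 4 (Lottery Semantics).** A lottery $\pi$ is *maximal* iff $\varphi(\pi,\pi')\ge0$ for every lottery $\pi'$. The *lottery semantics* $\sigma_\varphi$ returns the sets that have positive probability in some maximal lottery.

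We call $\pi$ a *certificate* iff $\varphi(\pi,E)\ge0$ for every conflict-free $E$, with equality exactly when $\pi(E)>0$. The next statement is the standard description of the essential set [7]. We include its short proof.

**Proposition 3 (Certificates).** *For every comparison and framework, a certificate exists, and the support of every certificate is $\sigma_\varphi(AF)$. Restricting the available options to any family $\mathcal E$ with $\sigma_\varphi(AF)\subseteq\mathcal E\subseteq cf(AF)$ leaves the sets used by maximal lotteries unchanged.*

*Proof.*

1. Tucker's theorem [27] states that for every real skew-symmetric matrix $K$ there is $z\ge0$ with $Kz\ge0$ and with $z+Kz$ positive in every coordinate. Take $K_{E,G}=\varphi(G,E)$. Since $z^{\mathsf T}Kz=0$, normalizing $z$ gives a certificate.
2. A certificate $\pi$ is maximal. If $\pi'$ is also maximal, skew-symmetry gives $\varphi(\pi,\pi')=0$. Hence $\pi'$ is supported within the support of $\pi$.
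3. A certificate remains one when the options are restricted to $\mathcal E$, so step 2 applies there too. ∎

**Proposition 4 (Reference Independence).** *Every lottery semantics is universally defined, conflict-free and language independent. If $AF\preceq_N AF'$ and all extensions of $AF'$ lie in $AR$, then*
$$\sigma_\varphi(AF')=\sigma_\varphi(AF).$$
*In particular, $\sigma_\varphi$ is weakly reference independent.*

*Proof.* The first sentence follows from the definitions and Proposition 3. For the equality, apply Proposition 3 to $AF'$ with $\mathcal E=cf(AF)$. If some extension of $AF'$ does not lie in $AR$, that extension itself meets the requirement of weak reference independence. ∎

### 5.2 Faithful Comparisons

So far, a comparison may ignore attacks altogether. Let us now require it to respect them.

**Definition 5 (Faithful Comparison).** A comparison is *faithful* iff, for all conflict-free $E,E',G$:

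- **(F1)** if $G\subseteq E^\oplus$, then $\varphi(E,G)\ge0$, with equality iff $E\subseteq G^\oplus$;
- **(F2)** if $E\subseteq E'$, then $\varphi(E',G)\ge\varphi(E,G)$.

In words, a position that adopts or attacks every argument of its rival wins, unless the rival does the same. Adding compatible arguments never weakens a position.

Let $gr(E,G)$ be the grounded extension of $AF{\downarrow}_{E\cup G}$. We consider two comparisons:
$$\rho(E,G)=|E\setminus G^\oplus|-|G\setminus E^\oplus|,$$
$$\gamma(E,G)=|E\cap gr(E,G)|-|G\cap gr(E,G)|.$$
The first counts unanswered arguments, a criterion due to Konieczny, Marquis and Vesic [20]. The second lets the two positions debate and counts the arguments that each establishes.

**Proposition 5.** *The comparisons $\rho$ and $\gamma$ are faithful.*

*Proof.* For $\rho$, both conditions are immediate. Consider $\gamma$.

1. If $G\subseteq E^\oplus$, then $E$ is stable in $AF{\downarrow}_{E\cup G}$ and therefore contains $gr(E,G)$. Thus $\gamma(E,G)=|gr(E,G)\setminus G|$. This is zero if $G$ is stable there too. Otherwise some argument lies in $E\setminus G^\oplus$. It is unattacked in the restriction, so $\gamma(E,G)>0$.
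2. In the restriction, attacks on $E$ come only from $G$, and conversely. Iterating the defence map shows that $E\cap gr(E,G)$ is the least fixed point of the monotone map $S\mapsto E\setminus(G\setminus S^+)^+$. Likewise, $G\cap gr(E,G)$ is the least fixed point of $S\mapsto G\setminus(E\setminus S^+)^+$. Enlarging $E$ enlarges the first map pointwise and shrinks the second. The least fixed points move accordingly, which gives (F2). ∎

The following observation will let us identify extensions without computing probabilities.

**Proposition 6.** *Let $\varphi$ be faithful, let $Y$ be the union of the extensions in $\sigma_\varphi(AF)$, and let $K$ be conflict-free with $Y\subseteq K^\oplus$. Then $K$ is an extension, and $K\subseteq G^\oplus$ for every extension $G$.*

*Proof.* Let $\pi$ be a certificate. By (F1), $\varphi(K,G)\ge0$ for every $G$ in its support, while $\varphi(K,\pi)\le0$. All these values are therefore zero. The definition of a certificate gives $\pi(K)>0$, and (F1) gives $K\subseteq G^\oplus$. ∎

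**Proposition 7 (Relation to Naive and Stable Semantics).** *Let $\varphi$ be faithful.*

*(a) The semantics $\sigma_\varphi$ is naive-based.*

*(b) Every stable extension is a maximal lottery by itself, and hence an extension. In frameworks without self-attacks, no other single set is a maximal lottery.*

*(c) If $AF$ has no odd cycle, then $\sigma_\varphi(AF)$ consists exactly of its stable extensions.*

*Proof.*

1. Let $\pi$ be a certificate, and suppose that an extension $E$ has a conflict-free proper superset $E'$. By (F2) and (F1),
$$\varphi(E',\pi)-\varphi(E,\pi)\ge\pi(E)\,\varphi(E',E)>0.$$
Since $\varphi(E,\pi)=0$, this contradicts the maximality of $\pi$ and proves (a).

2. A stable extension is maximal by (F1). Suppose that there are no self-attacks, that $E$ is conflict-free, and that $x\notin E^\oplus$. Then $G=(E\setminus\{x\}^+)\cup\{x\}$ is conflict-free, $E\subseteq G^\oplus$, and $G\not\subseteq E^\oplus$. Hence $\varphi(G,E)>0$, proving (b).

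3. By (b) and Proposition 6, part (c) follows from this claim: *without odd cycles, a conflict-free set $E$ is stable whenever $E^\oplus$ contains every stable extension.* We use induction on $|AR|$, the empty case being trivial. We also use Richardson's theorem that a finite framework without odd cycles has a stable extension [24].

4. Let $S$ be an unattacked strongly connected component. Every argument of $S$ belongs to a stable extension of $AF{\downarrow}_S$. This is clear if $|S|=1$. Otherwise $S$ is bipartite, being strongly connected without odd cycles, and each side is stable in it.

5. For $T$ stable in $AF{\downarrow}_S$, let $R_T=AR\setminus T^\oplus$. If $K$ is stable in $AF{\downarrow}_{R_T}$, then $T\cup K$ is stable in $AF$. Such a $K$ exists, so step 4 gives $S\subseteq E^\oplus$. As $S$ is unattacked, $T=E\cap S$ is stable in $AF{\downarrow}_S$.

6. For this $T$ we have $E\setminus T\subseteq R_T$. Every stable extension of $AF{\downarrow}_{R_T}$ lies in $E^\oplus$ and avoids $T^\oplus$, so it lies in $(E\setminus T)^\oplus$. By induction, $E\setminus T$ is stable in $AF{\downarrow}_{R_T}$. Hence $E$ is stable. ∎

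Part (b) gives stable semantics an economic meaning. In the absence of self-attacks, the agent is forced to randomize precisely when there is no stable extension.

**Proposition 8 (Relation to Grounded Semantics).** *Let $a$ have no attackers, and let $AF^\circ$ be the restriction of $AF$ to $AR\setminus\{a\}^\oplus$. Then*
$$\sigma_\gamma(AF)=\{E\cup\{a\}:E\in\sigma_\gamma(AF^\circ)\}.$$
*Consequently, every $\sigma_\gamma$-extension of every framework contains the grounded extension.*

*Proof.*

1. In any framework in which $a$ has no attackers, the grounded extension consists of $a$ and the grounded extension of what remains after deleting $\{a\}^\oplus$. Hence, for $E\in cf(AF^\circ)$ and $G\in cf(AF)$,
$$\gamma(E\cup\{a\},G)=\mathbf 1[a\notin G]+\gamma(E,G\setminus\{a\}^\oplus).$$
2. Take a certificate $\pi^\circ$ for $AF^\circ$ and add $a$ to each outcome, obtaining $\pi$. By step 1, $\gamma(\pi,G)\ge0$, with equality iff $a\in G$ and $\pi^\circ(G\setminus\{a\})>0$. Thus $\pi$ is a certificate, which proves the equality. The last claim follows by induction on $|AR|$. ∎

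**Example 2.** In the product launch scenario of [16], the cycle $a\to b\to c\to a$ is accompanied by an attack $a\to l$, where $l$ recommends launching. The naive sets are $\{a\}$, $\{b,l\}$ and $\{c,l\}$, and
$$\gamma(\{a\},\{b,l\})=1,\qquad\gamma(\{b,l\},\{c,l\})=1,\qquad\gamma(\{c,l\},\{a\})=2.$$
The unique maximal lottery gives these three sets probabilities $1/4$, $1/2$ and $1/4$. The product is launched with probability $3/4$.

## 6. Lotteries and Directionality

CF2 is naive-based and directional [2]. One might hope to obtain both properties from a suitably chosen comparison. Let us show that this is impossible, even if faithfulness is abandoned.

**Proposition 9 (Incompatibility with Directionality).** *There is no comparison $\varphi$ for which $\sigma_\varphi$ is naive-based and directional. One of these properties already fails on a framework with at most eleven arguments and no self-attacks.*

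The proof uses small frameworks to force several values of $\varphi$ to coincide, and then a further framework in which these equalities cannot all hold.

*Proof.* Suppose that both properties hold on all such frameworks. Then each extension meets each unattacked set $U$ in a naive set of $AF{\downarrow}_U$.

**1. Layered frameworks.** Consider frameworks without self-attacks whose arguments are split into $T$ and $W$, such that:

- $T$ is nonempty and unattacked, and any two of its arguments conflict;
- each $t\in T$ attacks all of $W$ except a nonempty set $N(t)$, any two arguments of which conflict.

An extension contains exactly one $t\in T$. Being naive, it has the form $\{t,x\}$ with $x\in N(t)$. We abbreviate this set to $tx$.

**2. The relevant comparisons.** The following table names the value $\varphi(\{s,x\},\{t,y\})$ when the listed attacks are the only ones among these arguments. The arguments are distinct unless stated otherwise.

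| Attacks | Value |
|---|---|
| $s\to t,\ t\to x,\ x\to y$ | $A$ |
| $s\to t,\ s\to y,\ t\to x$ | $B$ |
| $s\to t$, where $x=y$ | $C$ |
| $s\leftrightarrow t,\ s\to y,\ t\to x,\ x\to y$ | $D$ |
| $s\leftrightarrow t,\ s\to y,\ t\to x$ | $0$ |
| $s\leftrightarrow t$, where $x=y$ | $0$ |
| $s\to t,\ y\to x$ | $0$ |

The last three values vanish because an automorphism exchanges the two sets.

The frameworks defining $B$ and $D$ are layered, with $T=\{s,t\}$, $N(s)=\{x\}$ and $N(t)=\{y\}$. In the first, $\{s\}$ is unattacked, so $sx$ is the only extension. Its certificate gives $B>0$. In the second, both singletons are extensions of the restriction to $T$, by symmetry. Directionality makes both $sx$ and $ty$ extensions, and there are no others. A certificate then gives $D=0$.

**3. A test family.** Let $T=P\cup\{q,r,r'\}$ with $P\ne\emptyset$. For every $p\in P$, include the attacks
$$p\to q,\qquad q\to r\to p,\qquad q\to r'\to p.$$
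Add $r\leftrightarrow r'$ and mutual attacks between distinct members of $P$.

In $AF{\downarrow}_T$, assign probability $1/3$ to each of the groups $P$, $\{q\}$ and $\{r,r'\}$, spread uniformly over its singletons. This lottery ties with every singleton. All extensions of $AF{\downarrow}_T$ are singletons, so Proposition 3 shows that every singleton is an extension. By directionality, every argument of $T$ occurs in an extension of $AF$.

Put $N(q)=\{u\}$ and $N(r')=\{u'\}$. Here $u$ and $u'$ belong to no other set $N(t)$ and have no conflicts within $W$. For $p\in P$, $y\in N(p)$ and $x\in N(r)$, the table gives
$$\varphi(py,qu)=\varphi(qu,rx)=\varphi(qu,r'u')=\varphi(r'u',py)=B,\qquad\varphi(rx,r'u')=0.$$

Let $\pi$ be a certificate. Write $\pi_P$, $\pi_q$ and $\pi_{r'}$ for the probabilities that its outcome contains a member of $P$, contains $q$, and contains $r'$. Since $r'u'$ is an extension, $0=\varphi(r'u',\pi)=B(\pi_P-\pi_q)$. Therefore
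$$\pi_P=\pi_q>0.\tag{2}$$

**4. Two equalities.** Take $P=\{p\}$ and $N(p)=N(r)=\{x\}$. Then $0=\varphi(rx,\pi)=C\pi_P-B\pi_q$, so $C=B$ by (2).

Next take $P=\{p\}$, $N(p)=\{y\}$ and $N(r)=\{x,y\}$, with $x\to y$. The set $ry$ is not an extension, because its intersection with the unattacked set $T\cup\{x\}$ is not naive there. So $rx$ is an extension, and $0=\varphi(rx,\pi)=A\pi_P-B\pi_q$. Hence $A=B$.

**5. The final framework.** Take $P=\{p_0,p_1,p_2\}$ and $W=\{u,u',y_0,y_1,y_2\}$. With indices modulo 3, put
$$y_i\to y_{i+1},\qquad N(p_i)=\{y_i,y_{i+1}\},\qquad N(r)=\{y_0,y_1,y_2\}.$$
Let $R$, $L$ and $H$ be the uniform lotteries over the sets $ry_i$, the sets $p_iy_i$, and the sets $p_iy_{i+1}$, respectively.

For $j=i,i+1,i+2$, the values $\varphi(ry_j,p_iy_i)$ are $C,0,A$. For $k=i,i+1,i+2$, the values $\varphi(p_iy_i,p_ky_{k+1})$ are $C,-D,0$. Consequently,
$$\varphi(R,L)=\tfrac23B,\qquad\varphi(L,H)=\tfrac13B.$$
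Let $X=\varphi(R,H)$.

**6. The contradiction.** Rotation of the indices is an automorphism. Averaging a certificate over the rotations gives a certificate
$$\pi=\pi_RR+\pi_LL+\pi_HH+\pi_q\,qu+\pi_{r'}\,r'u'.$$
We have $\pi_R>0$ by step 3, and $\pi_q=\pi_L+\pi_H>0$ by (2). Thus
$$0=\varphi(R,\pi)=\tfrac23B\pi_L+X\pi_H-B(\pi_L+\pi_H).$$
This forces $\pi_H>0$ and $X\ge B$. In particular, $\varphi(H,\pi)=0$. The lotteries $L$ and $H$ have the same values against $qu$ and $r'u'$, so
$$\varphi(L,\pi)=\varphi(L,\pi)-\varphi(H,\pi)=\left(X-\tfrac23B\right)\pi_R+\tfrac13B(\pi_L+\pi_H)>0.$$
This contradicts the maximality of $\pi$. ∎

## 7. Tournaments, Marriage Markets, and Complexity

Let us apply faithful comparisons to two economic settings.

A *tournament* is a nonempty framework with no self-attacks and exactly one attack between any two distinct arguments. Its *bipartisan set* is the support of the unique optimal mixed strategy in the game where two players each name an argument, and the attacked player pays the other one unit [22].

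A *marriage market* consists of a finite set of acceptable man–woman pairs, with strict preferences for every agent. Following Dung [6], we take the pairs as arguments. One pair attacks another iff they share an agent who prefers the first. Conflict-free sets are then matchings, and a pair *blocks* a matching $M$ iff it lies outside $M^\oplus$.

A family $\mathcal L$ of matchings is *legal* iff it consists exactly of the matchings not blocked by any pair that occurs in a member of $\mathcal L$. Every marriage market has a unique legal family [8, 28]; see [9, Theorem 3.1]. It can be strictly larger than the family of stable matchings.

**Proposition 10 (Two Economic Solution Concepts).** *Let $\varphi$ be faithful. On a tournament, the extensions of $\sigma_\varphi$ are the singletons of the bipartisan set. On a marriage market, they are the legal matchings.*

*Proof.*

1. In a tournament, all extensions are singletons by Proposition 7(a). The value $\varphi(\{a\},\{b\})$ is the same positive number whenever $a\to b$. Now apply Proposition 3 to the family of singletons.
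2. In a market, let $Y$ be the union of the extensions. Every stable matching $K$ of the submarket $Y$ satisfies $Y\subseteq K^\oplus$. By Proposition 6, no pair of $K$ blocks an extension.
3. Every pair of $Y$ belongs to an extension, so this submarket meets the hypothesis of Proposition 12 in Appendix A. Hence each of its pairs belongs to one of its stable matchings. By step 2, no pair of $Y$ blocks an extension.
4. Conversely, a matching not blocked by any pair of $Y$ is an extension by Proposition 6. The family of extensions is therefore legal. ∎

An argument is *credulously accepted* iff it belongs to some extension. Let $\Delta_2^p$ denote polynomial time with an NP oracle. Appendix B proves the following result.

**Proposition 11 (Complexity).** *Credulous acceptance under $\sigma_\varphi$ is $\Delta_2^p$-hard for every faithful comparison $\varphi$. For $\varphi=\rho$, it is $\Delta_2^p$-complete.*

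## 8. Related Work

The closest work is that of Kampik and Nieves [16], continued with Gabbay in [17]. These papers study consistency of conclusions along expansions. Propositions 2 and 9 address the further question of whether a preference generates the conclusions. CF2, the main positive example of [16], is neither rationalizable nor a lottery semantics.

Cramer and van der Torre [5] require that deleting an argument attacked by every extension leave the extensions unchanged. They show that CF2 violates this principle and that their directional SCF2 semantics satisfies it. Proposition 4 gives a stronger invariance, since it covers every argument that belongs to no extension. Unlike SCF2, however, the semantics of faithful comparisons are not directional, by Propositions 7 and 9.

Konieczny, Marquis and Vesic [20] use pairwise comparisons to select among the extensions of an existing semantics. Skiba et al. [26] rank all sets of arguments by preorders that depend on the framework. Such a ranking may change under expansion, so it does not conflict with Proposition 2.

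Matt and Toni [23] use zero-sum games between sets of arguments to measure the strength of a single argument. Brouat [3] studies a game whose players are the arguments. Without self-attacks, its pure equilibria are the stable extensions, and its mixed and correlated equilibria always accept the grounded extension. These facts parallel Propositions 7(b) and 8. Those equilibria can, however, give positive probability to conflicting sets, and they do not describe one agent's choice among positions.

In social choice, Brandl and Brandt [4] use skew-symmetric bilinear preferences to overcome Arrow's impossibility. In matching theory, Kavitha, Mestre and Nasre [18] obtain popular mixed matchings from a zero-sum game based on votes. The rotation argument of Appendix A follows methods of Wako [28] and Faenza and Zhang [9]. These methods are related to Kesten's removal of blocking pairs [19].

## 9. Conclusion and Future Work

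Under universal definedness, conflict-freeness and language independence, an agent who chooses sets by a complete and transitive preference can only count arguments. An agent who chooses lotteries by the comparison $\gamma$ is weakly reference independent, always accepts the grounded extension, and agrees with stable semantics when there are no odd cycles. Among naive-based lottery semantics, the loss of directionality is unavoidable.

Two questions remain open here.

- **The complexity of $\sigma_\gamma$.** Credulous acceptance is $\Delta_2^p$-hard, and linear programming over all conflict-free sets decides it in exponential time. We have not closed this gap.
- **Comparisons with context.** Proposition 9 assumes that a comparison sees only the two sets and the attacks between them. It does not cover comparisons that may consult a fixed background framework, as the preferences of Definition 2 may.

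## Appendix A. Stable Pairs in Marriage Markets

We use the following classical facts [13]. Stable matchings exist and all match the same agents. If $K$ and $K'$ are stable, giving each man the better of his two partners produces a stable matching $K\vee K'$, in which each woman has the worse of hers. The reverse choice produces a stable matching $K\wedge K'$. Write $K\le K'$ iff every man weakly prefers $K'$. A pair is *stable* iff it belongs to a stable matching.

**Proposition 12.** *If every pair of a marriage market belongs to a matching that no stable pair blocks, then every pair is stable.*

*Proof.*

1. Let $S$ be the set of stable pairs, and $\mathcal M$ the family of matchings not blocked by $S$. For $M\in\mathcal M$, both $M$ and all stable matchings are stable in the submarket $S\cup M$. Every stable matching of this submarket belongs to $\mathcal M$. We may therefore apply the facts above to $M$ together with any stable matchings. In particular, every member of $\mathcal M$ matches every agent who has an acceptable pair.

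2. Fix a stable matching $K$. Call $(m,w)$ *upward* iff $m$ prefers $w$ to his partner $K(m)$. By stability, $w$ then prefers $K(w)$ to $m$. For each woman $w$ in an upward pair, let $s(w)$ be her favourite man among these pairs.

3. If $(m,w)$ is upward, the woman $K(m)$ also belongs to an upward pair. Indeed, choose $M\in\mathcal M$ containing $(m,w)$. Then $M\vee K$ contains this pair, so it gives $K(m)$ to another man, who prefers her to his partner in $K$.

4. Suppose that upward pairs exist. By step 3, the map $w\mapsto K(s(w))$ has a cycle. Reassigning each woman on that cycle to $s(w)$ gives a matching $K'>K$. A pair $(m,w)$ blocking $K'$ would be upward for $K$. But $K'(w)$ is $K(w)$ or $s(w)$, and $w$ weakly prefers both to $m$. So $K'$ is stable.

5. If $M\in\mathcal M$ and $K\le M\le K'$, then $M\subseteq K\cup K'$. To see this, let $(m,w)\in M\setminus K$. This pair is upward. Since $M\le K'$, the woman $w$ weakly prefers $m$ to $K'(w)$. This is possible only if $K'(w)=s(w)=m$.

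6. Start from the stable matching $K_0$ that is best for the women. Iterating step 4 gives a chain $K_0<\dots<K_t$ in which $K_t$ has no upward pairs. By step 4 with the sides exchanged, no woman has a pair that she prefers to her pair in $K_0$. Hence $K_0\le M\le K_t$ for every $M\in\mathcal M$.

7. Take any pair $(m,w)$ and some $M\in\mathcal M$ containing it. If $t=0$, then $M=K_0$. Otherwise choose $i$ such that $m$ ranks $w$ weakly between $K_i(m)$ and $K_{i+1}(m)$. The matching $(M\vee K_i)\wedge K_{i+1}$ belongs to $\mathcal M$, contains $(m,w)$, and lies between $K_i$ and $K_{i+1}$. By step 5, the pair is stable. ∎

## Appendix B. Proof of Proposition 11

**Hardness.** Given a satisfiable CNF formula on $x_1,\dots,x_n$, let $b$ be its lexicographically greatest satisfying assignment. Deciding whether $b_n=1$ is $\Delta_2^p$-hard [21].

Take the clauses, the literals, and new arguments $t_1,\dots,t_n$, with the following attacks.

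- Each clause attacks all other arguments.
- Each literal attacks its complement and the clauses containing it. In addition, $x_i\to t_i$.
- Each $t_i$ attacks $x_i$, $\neg x_i$, the clauses containing the literal $x_i$, and every $t_j$ with $j>i$.

Each clause forms a stable extension by itself. By Proposition 6, every clause therefore lies in $G^\oplus$ for every extension $G$.

Let $Y$ be the union of the extensions. We prove by induction on $i$ that $t_i\in Y$ iff $b_i=1$, and that in this case $t_i\in G^\oplus$ for every extension $G$.

1. Suppose $b_i=1$. Let $K$ consist of the literals true under $b$, with $x_i$ replaced by $t_i$. This set is conflict-free. The arguments outside $K^\oplus$ are exactly the $t_j$ with $j<i$ and $b_j=0$. By induction, none belongs to $Y$. Proposition 6 gives both assertions.

2. Suppose $b_i=0$, and that an extension $G$ contains $t_i$. Then $G$ contains no clause, no other $t_j$, and no literal of variable $i$. It attacks every clause, so its literals together with $x_i$ extend to a satisfying assignment $b'$. If $j<i$ and $b_j=1$, induction gives $t_j\in G^\oplus$, which requires $x_j\in G$. Thus $b'_j\ge b_j$ for all $j<i$, and $b'_i>b_i$. This contradicts the choice of $b$.

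Hence $t_n$ is credulously accepted iff $b_n=1$.

**Membership for $\rho$.** For rational polyhedra whose defining inequalities each have polynomially bounded encoding length, exact linear optimization and separation are polynomial-time reducible to one another [12, Theorem 6.4.9].

1. For conflict-free $E$, let $y_E$ and $z_E$ be the indicator vectors of $E$ and $AR\setminus E^\oplus$. Then
$$\rho(E,G)=\langle y_E,z_G\rangle-\langle y_G,z_E\rangle.$$
Let $P\subseteq\mathbb R^{2|AR|}$ be the convex hull of the points $(y_E,z_E)$. Its vertices are zero–one vectors, so it meets the encoding condition. An NP oracle allows linear optimization over $P$ by binary search and prefix search. It therefore also allows separation over $P$.

2. The expectations of $(y_E,z_E)$ under maximal lotteries form exactly the polytope
$$Q=\{(y,z)\in P:\langle y,z_G\rangle-\langle y_G,z\rangle\ge0\text{ for all }G\in cf(AF)\}.$$
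The additional inequalities have coefficients in $\{0,\pm1\}$, and finding a violated one is a linear optimization problem over $P$. Thus separation, and hence optimization, over $Q$ takes polynomial time with an NP oracle.

3. An argument $a$ is credulously accepted iff the maximum of $y_a$ over $Q$ is positive. ∎
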